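# Optimal restricted isometry and spectral norm bounds for quasi-Newton hard thresholding pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Newton hard thresholding pursuit (QNHTP) recovers a sparse signal from $y=Ax+e$ using the direction $(2I-A^TA)A^T(y-Ax_k)$ and a constant stepsize $\mu$. For $\|A\|<1$, Xie and Wang proved convergence under a bound on the restricted isometry constant $\delta_{3s}$ that peaks at $0.2952$ when $\mu=1$. Assuming $\|A\|\le1$, we prove stable geometric convergence if $\delta_{3s}<2\mu/(1+2\mu)$ and $0<\mu\le4/3$, and also if $\delta_{3s}<(8-2\sqrt2)/7\approx0.7388$ and $3/2\le\mu\le17/10$. For every $s\ge3$ both bounds are sharp, and no constant stepsize admits a larger bound than the second. At unit stepsize, $\delta_{2s}<2/3$ suffices. For the wider class $\|A\|^2\le L$, we show that some stepsize and some positive bound on $\delta_{3s}$ guarantee recovery if and only if $L<2\sqrt2-1$. Finally, after rescaling and with a suitable stepsize, QNHTP works for every matrix with $\delta_{3s}\le2/5$, whatever its norm.

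*2020 Mathematics Subject Classification.* Primary 94A12; Secondary 65F10, 15A29.

*Keywords.* Compressed sensing; hard thresholding pursuit; quasi-Newton direction; restricted isometry constant; sharp threshold.

## 1. Introduction

Compressed sensing [2, 4] seeks a nearly sparse signal $x\in\mathbb R^N$ from measurements
$$y=Ax+e,$$
where $A\in\mathbb R^{m\times N}$, $m<N$, and $e$ is noise. A natural approach is to minimize $\|y-Az\|^2$ over vectors $z$ with at most $s$ nonzero entries. Hard thresholding methods alternate a descent step with the operator $\mathcal H_s$, which keeps $s$ entries of largest modulus. Their guarantees are usually expressed through the restricted isometry constant (RIC) of $A$.

The basic methods use the gradient direction. Iterative hard thresholding [1] converges if $\delta_{3s}<(\sqrt5-1)/2$, as shown by Zhao and Luo [15]. Hard thresholding pursuit (HTP) adds a least squares step. It converges if $\delta_{3s}<1/\sqrt3$ (Foucart [5]) or if $\delta_{2s}<1/\sqrt7$ (Xie [13]). Jain, Tewari and Dhillon [7] analyzed pursuit methods through the decrease of the residual, and Cartis and Thompson [3] analyzed iterative hard thresholding through its fixed points.

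Other directions include the regularized Newton direction [10] and the recent scaled gradient [11] of Meng and Zhao. Jing, Zhou and Qi [8] replaced the inverse Hessian by $2I-A^TA$, and Wang and Qu [12] combined a truncated version of this direction with a pursuit step. Xie and Wang [14] then introduced the QNHTP algorithm
$$
\begin{aligned}
u_k&=x_k+\mu(2I-A^TA)A^T(y-Ax_k),\qquad T_{k+1}=\operatorname{supp}\mathcal H_s(u_k),\\
x_{k+1}&=\arg\min\{\|y-Az\|:\operatorname{supp}z\subseteq T_{k+1}\}.
\end{aligned}\tag{1}
$$
Their main theorem [14, Theorem 3.1], the best guarantee for (1) that we know of, requires $\delta_{3s}<\varphi(\mu)$. The function $\varphi$ is positive only for $(3-\sqrt5)/2<\mu<(1+\sqrt5)/2$, and its maximum is $\varphi(1)\approx0.2952$. The proof assumes $\|A\|<1$, a restriction that they leave for further study.

This paper contributes the following.

- For $\|A\|\le1$ and $s\ge3$, we find the exact threshold on $\delta_{3s}$ for every $\mu\in(0,4/3]\cup[3/2,17/10]$, and locate it within $0.012$ for $4/3<\mu<3/2$. Its maximum over all stepsizes is $(8-2\sqrt2)/7$, and the unit stepsize is not optimal. The threshold is positive for every $\mu>0$ and has order $1/\mu$ for large $\mu$. (Theorems 3.1 and 3.3)
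- We prove a guarantee that allows $\|A\|>1$, and identify $2\sqrt2-1$ as the critical value of $\|A\|^2$ for guarantees based on a small RIC. We also show that, after rescaling and with a suitable stepsize, $O(s\log(eN/s))$ Gaussian measurements suffice. (Theorem 3.5 and Corollaries 3.6 and 3.7)

For $1<\mu\le17/10$, the proof tracks a weighted sum of the squared residual and the signal energy outside the current support. The quasi-Newton correction moves the entries on the current support, which a gradient step leaves unchanged after least squares. Lemma 2.4 provides a descent inequality and an isometry inequality that both incorporate this movement.

Section 2 contains the notation and lemmas, Section 3 the main results and comparisons, and Section 4 the remaining questions.

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\Sigma_s$ for the set of $s$-sparse vectors. For an index set $J$, the vector $z_J$ agrees with $z$ on $J$ and vanishes elsewhere, and $\mathbf 1_J$ is the indicator of $J$. Ties in $\mathcal H_s$ may be broken arbitrarily. Put
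$$G=A^TA,\qquad E=I-G,\qquad F=E-E^2,\qquad B=2G-G^2=I-E^2=G+F.$$
If $\|A\|\le1$, then $0\preceq E^2\preceq E\preceq I$ and $0\preceq F\preceq I/4$.

Let $S$ index $s$ largest entries of $x$ in modulus. Set $x^*=x_S$ and $e'=Ax_{\overline S}+e$, so that $y=Ax^*+e'$. Then
$$u_k-x^*=(I-\mu B)(x_k-x^*)+\mu A^T(2I-AA^T)e'.\tag{2}$$

For $|T|\le s$, let $h(T)$ minimize $\|Az\|$ among the vectors $z$ that agree with $x^*$ outside $T$. This is the error of noiseless least squares on $T$, and it is unique under all the hypotheses below. It is supported in $S\cup T$ and satisfies $(Gh(T))_T=0$. Define
$$a(T)=\|x^*_{S\setminus T}\|,\qquad u(T)=x^*-(I-\mu B)h(T).$$
Given a second set $T'$ with $|T'|\le s$, we write $P=S\setminus T'$ and $Q=T'\setminus S$.

### 2.2. Technical lemmas

**Definition 2.1** ([2]). The RIC $\delta_n=\delta_n(A)$ is the least $\delta\ge0$ such that $(1-\delta)\|z\|^2\le\|Az\|^2\le(1+\delta)\|z\|^2$ for all $z\in\Sigma_n$.

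The first lemma is the selection argument of [5]. The second uses the classical argument behind the Kantorovich inequality.

**Lemma 2.2.** *If $T'=\operatorname{supp}\mathcal H_s(w)$, then every $u\in\mathbb R^N$ satisfies*
$$\|u_P\|\le\|u_Q\|+\sqrt2\,\|(w-u)_{P\cup Q}\|.$$
*In particular, $a(T')\le\sqrt2\,\|(w-x^*)_{P\cup Q}\|$.*

*Proof.* Since $\|w_S\|\le\|w_{T'}\|$, we have $\|w_P\|\le\|w_Q\|$. Apply the triangle inequality on the disjoint sets $P$ and $Q$. The last assertion is the case $u=x^*$. □

**Lemma 2.3.** *Suppose that $\alpha\|z\|^2\le\|Az\|^2\le\beta\|z\|^2$ on $\Sigma_{2s}$, with $\alpha>0$. Let $h=h(T)$ and $a=a(T)$. If $a=0$, then $h=0$. Otherwise $\xi=\|Ah\|^2/a$ satisfies*
$$\xi^2+\alpha\beta\|h\|^2\le(\alpha+\beta)a\xi.\tag{3}$$
*Moreover,*
$$\|h\|\le\frac{\alpha+\beta}{2\sqrt{\alpha\beta}}\,a,\qquad \|x^*-x_k-h(T_k)\|\le\frac{\|e'\|}{\sqrt\alpha}\quad(k\ge1).\tag{4}$$

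*Proof.* The case $a=0$ is clear. Let $g=(Gh)_{S\cup T}$. The principal submatrix of $G$ on $S\cup T$ has spectrum in $[\alpha,\beta]$, so $\langle g-\alpha h,\beta h-g\rangle\ge0$. Also $a\xi=\langle g,h\rangle\le a\|g\|$, because $g_T=0$. These two facts give (3). Maximizing over $\xi$ gives the first bound in (4).

The vector $x_k-x^*+h(T_k)$ is the least squares solution on $T_k$ for the data $e'$. Its image under $A$ is an orthogonal projection of $e'$, which gives the second bound. □

The next lemma is specific to the quasi-Newton direction.

**Lemma 2.4.** *Let $\mu,\gamma>0$ and $\kappa=1+2\gamma$. Suppose that $\|A\|\le1$ and $\delta_{3s}\le2\gamma/\kappa$. For $|T|,|T'|\le s$, put $V=S\cup T\cup T'$, $h=h(T)$, $h'=h(T')$ and*
$$g=(Gh)_V,\qquad f=\mu(Fh)_V,\qquad v=h-g-f.$$
*Then, for every $t\in\mathbb R$,*
$$\|Ah\|^2-\|Ah'\|^2\ge\|g+f\|^2-\mu\langle h,f\rangle-\|(x^*-v)_{V\setminus T'}\|^2,\tag{5}$$
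$$
\begin{aligned}
0\ge{}&\|v\|^2-2\gamma\langle g,v\rangle-2(1+\gamma-\kappa t)\langle g,f\rangle\\
&+(\kappa t^2-1)\|f\|^2+(2-2t-2\gamma\mu t^2)\langle h,f\rangle,
\end{aligned}\tag{6}
$$
$$\mu\langle h,f\rangle\ge4\|f\|^2.\tag{7}$$

*Proof.* Put $r=(Eh)_V$, so that $h=g+r$ and $r=v+f$. Let $z$ be supported in $V$. Expanding
$$\langle z-h,E^2(z-h)\rangle+\big\langle z-(1-\mu t)h,\,F\big(z-(1-\mu t)h\big)\big\rangle\ge0$$
and using $E^2+F=E$, we obtain
$$2\langle z,r-tf\rangle\le\langle z,Ez\rangle+\langle h,r\rangle-(2t-\mu t^2)\langle h,f\rangle.\tag{8}$$

First take $t=1$ and $z=v_{T'}+x^*_P$. This vector agrees with $x^*$ outside $T'$. Hence
$$\|Ah'\|^2\le\|z\|^2-\langle z,Ez\rangle\le\|z-v\|^2-\|v\|^2+\langle h,r\rangle-(2-\mu)\langle h,f\rangle.$$
Here $z-v=(x^*-v)_{V\setminus T'}$. Inequality (5) follows from $\|Ah\|^2=\langle h,g\rangle$ and the identity
$$\langle h,g-r\rangle+\|v\|^2+2\langle h,f\rangle=\|g+f\|^2.$$

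Next let $t$ be arbitrary, and take $z=(r-tf)/\delta$ with $\delta=2\gamma/\kappa$. Since $\langle z,Ez\rangle\le\delta\|z\|^2$, (8) gives
$$\kappa\|r-tf\|^2-2\gamma\langle h,r\rangle+2\gamma(2t-\mu t^2)\langle h,f\rangle\le0.$$
Substituting $r=v+f$ and $h=g+v+f$ shows that this is (6). Finally, (7) follows from $F^2\preceq F/4$. □

We now combine these inequalities into a potential function. Adding quadratic inequalities with multipliers is a standard way to build such functions; see, for example, [9]. Given $\mu,\gamma>0$, $0<\omega<1$ and $t\in\mathbb R$, put
$$p=\frac{1-\omega}{2-\omega},\quad \lambda=\frac p{1+p},\quad \ell=1+\gamma-\kappa t-\omega,\quad \theta=2-2t-\mu(2\gamma t^2+\omega).$$
Call $(\gamma,\omega,t,\sigma)$ *admissible for $\mu$* if
$$\theta\ge0,\qquad 0\le\sigma\le\kappa t^2-1+\omega+4\theta/\mu,\tag{9}$$
and the following three matrices are positive definite:
$$M_1=\begin{pmatrix}\lambda(1+\gamma)^2+\omega-\gamma^2&\lambda(1+\gamma)-\ell\\ \lambda(1+\gamma)-\ell&\lambda+\sigma\end{pmatrix},$$
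$$M_2=\begin{pmatrix}\mu^2-\gamma^2&\mu-\omega-\ell\\ \mu-\omega-\ell&1-\omega+\sigma\end{pmatrix},\qquad
M_3=\begin{pmatrix}\kappa+\omega-\mu^2&1+\gamma-\ell-\mu\\ 1+\gamma-\ell-\mu&\sigma\end{pmatrix}.$$

**Lemma 2.5.** *Let $(\gamma,\omega,t,\sigma)$ be admissible for $\mu$, and let $A$ be as in Lemma 2.4. Define*
$$\Psi(T)=p\,a(T)^2+\omega\|Ah(T)\|^2.$$
*There is $c\in(0,1]$, depending only on $\mu,\gamma,\omega,t,\sigma$, such that for all $|T|,|T'|\le s$, with $u=u(T)$,*
$$\Psi(T)-\Psi(T')+\|u_P\|^2-\|u_Q\|^2\ge c\,a(T)^2.\tag{10}$$

*Proof.* Add (6) to $\omega$ times (5). The coefficient of $\langle h,f\rangle$ in the sum is $\theta$. By (7) and (9), the left side of (10) is therefore at least $\sum_{i\in V}R_i$. Omitting the index $i$ from all entries,
$$
\begin{aligned}
R={}&(v-\gamma g)^2+(\omega-\gamma^2)g^2-2\ell gf+\sigma f^2\\
&+p(x^*)^2(\mathbf 1_{S\setminus T}-\mathbf 1_P)-\omega(x^*-v)^2\mathbf 1_{V\setminus T'}+u^2(\mathbf 1_P-\mathbf 1_Q).
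\end{aligned}
$$
On $V$ we have $u=x^*-v+(\mu-1)g$. If $i\in T$, then $g=0$ and $u=x^*-v$. If $i\notin T$, then $x^*=g+f+v$, so that
$$u=\mu g+f,\qquad v-\gamma g=x^*-w,\qquad\text{where } w=(1+\gamma)g+f.$$
Write $q_j=(g,f)M_j(g,f)^T$. Since $x^*$ vanishes outside $S$, the seven possible cases are as follows.

| Position of $i$ | Value of $R$ |
|---|---|
| $S\cap T\cap T'$ | $v^2+\sigma f^2$ |
| $(T\cap T')\setminus S$ | $\sigma f^2$ |
| $T\setminus(S\cup T')$ | $(1-\omega)v^2+\sigma f^2$ |
| $(S\cap T)\setminus T'$ | $(2-\omega)(v-px^*)^2+\sigma f^2$ |
| $(S\cap T')\setminus T$ | $(1+p)\big(x^*-\frac w{1+p}\big)^2+q_1$ |
| $S\setminus(T\cup T')$ | $(x^*-w)^2+q_2$ |
| $T'\setminus(S\cup T)$ | $q_3$ |

All these values are nonnegative. The fifth and sixth rows cover $S\setminus T$. They are positive definite forms in $(x^*,g,f)$, so both are at least $c(x^*)^2$ for some $c\in(0,1]$. Summing over $i$ proves (10). □

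**Lemma 2.6.** *There is an admissible quadruple $(\gamma,\omega,t,\sigma)$ with $p+\omega<1$ in each of the following cases:*

(a) *$1<\mu\le3/2$ and $1\le\gamma<\min\{\mu,4/3\}$;*

(b) *$3/2\le\mu\le17/10$, and $\gamma<\sqrt2$ is sufficiently close to $\sqrt2$.*

*Proof.* (a) Take $\omega=1/3$, $t=1/\kappa$ and $\sigma=1$. Then $p=2/5$, $\lambda=2/7$ and $\ell=\gamma-1/3$. With $\delta=2\gamma/\kappa\ge2/3$, we have
$$\frac\theta\mu=\frac{2\delta}\mu-\delta(1-\delta)-\frac13\ge\frac{4\delta}3-\frac59>0.$$
The upper bound for $\sigma$ in (9) equals $\frac13-\delta+\frac{4\theta}\mu$, which is at least $\frac{13\delta}3-\frac{17}9\ge1$. The three matrices are
$$\begin{pmatrix}\frac{13+12\gamma-15\gamma^2}{21}&\frac{13-15\gamma}{21}\\[2pt] \frac{13-15\gamma}{21}&\frac97\end{pmatrix},\quad
\begin{pmatrix}\mu^2-\gamma^2&\mu-\gamma\\ \mu-\gamma&\frac53\end{pmatrix},\quad
\begin{pmatrix}\frac43+2\gamma-\mu^2&\frac43-\mu\\ \frac43-\mu&1\end{pmatrix}.$$
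The upper left entries of $M_1$ and $M_3$ are at least $1/9$ and $13/12$, respectively, and their off-diagonal entries have modulus at most $1/3$. Both are therefore positive definite. So is $M_2$, because $\mu>\gamma>0$.

(b) Take $\omega=1-1/\sqrt2$, $t=\sqrt2/\kappa$ and $\sigma=5/\mu-2.9>0$. Then $p=\sqrt2-1$, $\lambda=\omega$ and $\ell=\gamma-1/\sqrt2$.

First set $\gamma=\sqrt2$, so that $t=(4-\sqrt2)/7$. Then $\theta>1.2612-0.6789\mu>0$, and the upper bound in (9) exceeds $5.04/\mu-2.901>\sigma$. The matrix $M_2$ has positive diagonal, and
$$\det M_2>(\mu^2-2)\Big(\frac5\mu-2.2\Big)-(\mu-1)^2=-3.2\mu^2+7\mu+3.4-\frac{10}\mu.$$
The last expression is concave and exceeds $0.03$ at both $\mu=1.5$ and $\mu=1.7$. Thus $M_2$ is positive definite.

The upper left entry of $M_3$ exceeds $1$, and its off-diagonal entry is $d=1+1/\sqrt2-\mu\in(0,1)$. The difference $\sigma-d$ decreases on $[1.5,1.7]$ and exceeds $0.03$ at $1.7$. Hence $\sigma>d^2$, and $M_3$ is positive definite.

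These strict inequalities persist for $\gamma=\sqrt2-\varepsilon$ with $\varepsilon>0$ small. For such $\gamma$,
$$M_1=\begin{pmatrix}\sqrt2\,\varepsilon-\varepsilon^2/\sqrt2&\varepsilon/\sqrt2\\ \varepsilon/\sqrt2&\omega+\sigma\end{pmatrix},$$
which is also positive definite when $\varepsilon$ is small. □

## 3. Main results

We first prove the recovery guarantee for $\|A\|\le1$ and its sharpness, and then relax the norm restriction. Put
$$\delta^\star=\frac{2\sqrt2}{1+2\sqrt2}=\frac{8-2\sqrt2}7\approx0.7388,$$
$$
\varphi_2(\mu)=\begin{cases}\dfrac{2\mu}{1+2\mu},&0<\mu\le1,\\[8pt] \dfrac2{3\mu+\sqrt2(\mu-1)},&\mu>1,\end{cases}
\qquad
\varphi_3(\mu)=\begin{cases}\dfrac{2\mu}{1+2\mu},&0<\mu\le\frac43,\\[6pt] 8/11,&\frac43<\mu<\frac32,\\[2pt] \delta^\star,&\frac32\le\mu\le\frac{17}{10}.\end{cases}
$$

**Theorem 3.1.** *Suppose that $\|A\|\le1$ and that one of the following holds:*

(i) *$\mu>0$ and $\delta_{2s}<\varphi_2(\mu)$;*

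(ii) *$0<\mu\le17/10$ and $\delta_{3s}<\varphi_3(\mu)$.*

*Then, for all $x,x_0\in\mathbb R^N$ and $e\in\mathbb R^m$, the iterates (1) with $y=Ax+e$ satisfy*
$$\|x_k-x_S\|\le C\rho^{k-1}\|x_0-x_S\|+\tau\|Ax_{\overline S}+e\|\qquad(k\ge1).\tag{11}$$
*The constants $\rho\in[0,1)$, $C$ and $\tau$ depend only on $\mu$ and the RIC in the hypothesis. In case (i), one may take*
$$\rho=\begin{cases}1-\mu+(\mu+\frac12)\delta_{2s},&\mu\le1,\\[2pt] \delta_{2s}/\varphi_2(\mu),&\mu>1.\end{cases}\tag{12}$$

*Proof.* In both cases $\delta_{2s}<3/4$. Lemma 2.3 with $\alpha=1/4$ and $\beta=1$ gives
$$\|h(T)\|\le\tfrac54a(T),\qquad\|x_k-x^*\|\le\tfrac54a(T_k)+2\|e'\|.\tag{13}$$
Put $\eta=2\sqrt2(1+\mu)\|e'\|$. By (2) and Lemma 2.2,
$$a(T_1)\le\sqrt2\max\{1,\mu-1\}\|x_0-x^*\|+\eta.\tag{14}$$

Fix $k\ge1$, and write $T=T_k$, $T'=T_{k+1}$, $h=h(T)$, $u=u(T)$, $a=a(T)$ and $a'=a(T')$. The vector $y-Ax_k-Ah$ is an orthogonal projection of $e'$. Together with (4), this gives $\|u_k-u\|\le2(1+\mu)\|e'\|$. Lemma 2.2 now yields
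$$\|u_P\|\le\|u_Q\|+\eta.\tag{15}$$

*Case (i).* By (13) and (14), it suffices to prove
$$a'\le\rho a+\eta.\tag{16}$$
If $a=0$, then $u=x^*$ and (16) is (15). Assume that $a>0$, and put
$$\delta=\delta_{2s},\qquad\alpha=1-\delta,\qquad\gamma=\frac\delta{2\alpha},\qquad b=\|h_T\|.$$
Since $\|h\|^2=a^2+b^2$, inequality (3) with $\beta=1$ reads $\alpha b^2\le(a-\xi)(\xi-\alpha a)$. Thus $\alpha a\le\xi\le a$. With $d=a-\xi$, it also gives
$$b^2\le d(2\gamma\xi-d)\le\gamma^2\xi^2,\qquad\langle h,Eh\rangle=ad+b^2\le d\xi/\alpha.$$
For a unit vector $z\in\Sigma_{2s}$, the Cauchy–Schwarz inequality and $E^2\preceq E$ give $\langle z,E^2h\rangle^2\le\delta\langle h,Eh\rangle$. Therefore
$$\|(E^2h)_P\|+\|(E^2h)_Q\|\le\sqrt{2\delta d\xi/\alpha}=2\sqrt{\gamma d\xi}\le a-\xi+\gamma\xi.\tag{17}$$

Suppose that $\mu\le1$. The hypothesis means $\gamma<\mu$, so $b\le a$. We have $\|h_Q\|\le b$, and $q\mapsto q+\sqrt{a^2+b^2-q^2}$ increases on $[0,b]$. Hence $\|h_P\|+\|h_Q\|\le a+b\le a+\gamma\xi$. Insert $u=x^*-(1-\mu)h-\mu E^2h$ into (15) and use (17):
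$$a'\le(1-\mu)(a+\gamma\xi)+\mu(a-\xi+\gamma\xi)+\eta=a-(\mu-\gamma)\xi+\eta.$$
Since $\xi\ge\alpha a$, this proves (16).

Suppose that $\mu>1$, and write
$$u=\big[x^*+(\mu-1)x^*_{S\setminus T}\big]+(\mu-1)h_T-\mu E^2h.$$
The bracket vanishes on $Q$, and its restriction to $P$ has norm at least $a'$. By (15) and (17),
$$a'\le\sqrt2(\mu-1)\gamma\xi+\mu(a-\xi+\gamma\xi)+\eta=\mu a-(\mu-\rho)\xi/\alpha+\eta.$$
Since $\rho<\mu$ and $\xi\ge\alpha a$, we again obtain (16).

*Case (ii).* For $\mu\le1$, apply case (i). For $\mu>1$, the hypothesis and Lemma 2.6 provide an admissible quadruple with $\delta_{3s}\le2\gamma/(1+2\gamma)$. Since $\|Ah\|\le\|Ax^*_{S\setminus T}\|\le a$, the potential satisfies
$$p\,a(T)^2\le\Psi(T)\le a(T)^2.\tag{18}$$
As $\|I-\mu B\|\le1$, we have $\|u_Q\|\le\|h\|\le\frac54a$. Squaring (15) gives
$$\|u_P\|^2-\|u_Q\|^2\le\tfrac52a\eta+\eta^2\le\tfrac c2a^2+(1+4/c)\eta^2,$$
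where $c$ comes from Lemma 2.5. That lemma and (18) now imply
$$\sqrt{\Psi(T_{k+1})}\le\rho\sqrt{\Psi(T_k)}+\sqrt{1+4/c}\;\eta,\qquad\rho=\sqrt{1-c/2}.$$
Iterating, and using (18), (14) and (13), proves (11). □

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, QNHTP recovers every $x\in\Sigma_s$ from $y=Ax$ in finitely many steps. In particular, if $\|A\|\le1$, $\mu=1$, $\delta_{2s}<2/3$ and $x\ne0$, then $x_k=x$ for every $k\ge1$ such that*
$$\sqrt2\,\big(\tfrac32\delta_{2s}\big)^{k-1}\|x_0-x\|<\min_{i\in\operatorname{supp}x}|x_i|.$$

*Proof.* The preceding proof shows that $a(T_k)\to0$. Once $a(T_k)$ is smaller than every nonzero $|x_i|$, the set $T_k$ contains $\operatorname{supp}x$, and so $x_k=x$. The explicit bound follows from (14) and (16). □

The next theorem supplies the upper bounds. Its examples satisfy the strict norm condition of [14] and start from zero.

**Theorem 3.3.** *Let $s\ge3$, $\mu>0$ and*
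$$\min\Big\{\frac{2\mu}{1+2\mu},\ \delta^\star,\ \frac2\mu\Big\}<\delta<1.$$
*There are a matrix $A$ with $m<N$, $\|A\|<1$ and $\delta_{3s}<\delta$, and a signal $x\in\Sigma_s$, such that the iterates (1) with $y=Ax$ and $x_0=0$ satisfy $\|x_k-x\|\ge1$ for all $k$.*

*Proof.* We first construct three small models. Each consists of a matrix $E_0\succeq0$ with $\|E_0\|<\delta$, a signal $x^0$, and a set $T^0$ with $|T^0|=|\operatorname{supp}x^0|\le2$. In a model, $h$ is the least squares error on $T^0$ for the Gram matrix $G_0=I-E_0$, and
$$u^0=x^0-h+\mu G_0h.$$

*Model 1: $\delta>2\mu/(1+2\mu)$.* Choose $\gamma>\mu$ with $d=2\gamma/(1+2\gamma)<\delta$. Take
$$r=(\gamma,\gamma),\qquad E_0=d\,rr^T/\|r\|^2,\qquad x^0=(1+\gamma,0),\qquad T^0=\{2\}.$$
Then $h=(1,0)+r$, $G_0h=(1,0)$ and $u^0=(\mu,-\gamma)$. Thresholding selects $T^0$ again.

*Model 2: $\delta>\delta^\star$ and $\mu>1$.* Choose $\gamma>\sqrt2$ with $d=2\gamma/(1+2\gamma)<\delta$. Take
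$$r=\Big(\frac\gamma2,\frac\gamma2,\frac\gamma{\sqrt2}\Big),\quad E_0=d\,rr^T/\|r\|^2,\quad x^0=\Big(1+\frac\gamma2\Big)(1,1,0),\quad T^0=\{2,3\}.$$
Then $h=(1,0,0)+r$, $G_0h=(1,0,0)$ and $u^0=(\mu,1,-\gamma/\sqrt2)$. Thresholding selects $\{1,3\}$, and by symmetry the next step returns to $T^0$.

*Model 3: $\delta>2/\mu$.* Choose $d\in(2/\mu,\delta)$. Take
$$E_0=\frac d2\big(\mathbf 1_{\{1,4\}}\mathbf 1_{\{1,4\}}^T+\mathbf 1_{\{2,3\}}\mathbf 1_{\{2,3\}}^T\big),\quad x^0=(1,1,0,0),\quad T^0=\{2,3\}.$$
Then $h=(1,0,0,0)$ and $u^0=(\mu(1-d/2),1,0,-\mu d/2)$. The selected sets alternate between $\{1,4\}$ and $T^0$.

At least one model applies. In each model all selections are strict, and every selected set misses an entry of $x^0$ of size at least $1$.

To realize the model, add a set $J$ of $s-|T^0|\ge1$ coordinates and put
$$E_1=(E_0\oplus0)+\varepsilon\,\mathbf 1_{J\cup T^0}\mathbf 1_{J\cup T^0}^T.$$
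For small $\varepsilon>0$ we have $0\preceq E_1\preceq I$. We use the standard dilation of a positive contraction to a projection, with the new coordinates spread out. Form $W$ by stacking $E_1^{1/2}$ above $M$ copies of $M^{-1/2}(I-E_1)^{1/2}$.

Then $W^TW=I$, so $\Pi=WW^T$ is an orthogonal projection with leading block $E_1$. Each row of $W$ below the first block has norm at most $M^{-1/2}$. Consequently, the entries of $\Pi$ outside the leading block have modulus at most $M^{-1/2}$, and its principal submatrices of order $3s$ have norm at most $\|E_1\|+3s/M$.

Choose $A$ of full row rank with $A^TA=(1-\varepsilon)(I-\Pi)$. Then $m<N$, $\|A\|<1$ and $B=(1-\varepsilon^2)(I-\Pi)$. Moreover,
$$\delta_{3s}\le\|E_0\|+(s+1)\varepsilon+3s/M.$$
Let $x=x^0+R\mathbf 1_J$, padded with zeros. We choose $\varepsilon$ small, then $M$ large, and then $R$ large. In particular, $\delta_{3s}<\delta$.

On the leading block, $B\mathbf 1_J$ equals $(1-\varepsilon^2)(\mathbf 1_J-\varepsilon|J|\mathbf 1_{J\cup T^0})$. Its other entries are $O(M^{-1/2})$. Since $u_0=\mu Bx$, it follows that $T_1=J\cup T^0$.

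Let $T$ be one of the at most two sets visited by the model. The vector $h(J\cup T)$ is supported on the leading block, where it is independent of $M$ and $R$, and it tends to the model error as $\varepsilon\to0$. Thus $u(J\cup T)-R\mathbf 1_J$ is entrywise as close as we wish to the model vector $u^0$, padded with zeros. For large $R$, thresholding keeps $J$ and repeats the strict selection of the model. Every $T_k$ therefore misses an entry of $x$ of size at least $1$. □

**Remark 3.4.** For $\|A\|\le1$ and $s\ge3$, Theorems 3.1 and 3.3 show that $\varphi_3$ is the exact threshold on $(0,4/3]\cup[3/2,17/10]$. On $(4/3,3/2)$ the threshold lies between $8/11\approx0.7273$ and $\delta^\star$. Since $\delta_{2s}\le\delta_{3s}$, the function $\varphi_2$ is exact for $\mu\le1$, and for $\mu>1$ it is within a factor $3+\sqrt2$ of the threshold.

At $\mu=1$, the condition $\delta_{3s}<0.2952$ of [14] becomes $\delta_{2s}<2/3$, and the rate $(\sqrt5+1)\delta_{3s}/\sqrt{1-\delta_{2s}^2}$ becomes $3\delta_{2s}/2$. Thus the unit stepsize maximizes the sufficient bound of [14], but it does not maximize the true threshold.

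We now turn to the norm restriction. Taking traces gives
$$(1-\delta_1)N\le\operatorname{tr}G\le m\|A\|^2.$$
The hypotheses of [14] therefore force $m>0.70N$, and those of Theorem 3.1 still force $m>0.26N$. To reach $m\ll N$, we must allow restricted eigenvalues far from $1$. The next theorem does this by adapting Foucart's argument [5] to the matrix $B$.

**Theorem 3.5.** *Suppose that $\|A\|^2\le L<2$ and that $\alpha\|z\|^2\le\|Az\|^2\le\beta\|z\|^2$ on $\Sigma_{3s}$, with $\alpha>0$. For $\mu>0$, put*
$$\Delta=\max\big\{1-\mu(2-L)\alpha,\ \mu\min\{1,(2-\alpha)\beta\}-1\big\},\qquad\rho=\frac{\alpha+\beta}{\sqrt{2\alpha\beta}}\,\Delta.$$
*If $\rho<1$, then for all $x$, $e$ and $x_0\in\Sigma_s$, the iterates (1) satisfy*
$$\|x_k-x_S\|\le\rho^k\|x_0-x_S\|+\frac{1+\sqrt2\mu(\alpha+\beta)}{\sqrt\alpha\,(1-\rho)}\,\|Ax_{\overline S}+e\|.$$

*Proof.* Let $z\in\Sigma_{3s}$ be a unit vector. Then
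$$\alpha\|Az\|^2\le\|Az\|^4\le\|Gz\|^2\le L\|Az\|^2.$$
Since $\langle z,Bz\rangle=2\|Az\|^2-\|Gz\|^2$ and $B\preceq I$, we get
$$(2-L)\alpha\le\langle z,Bz\rangle\le\min\{1,(2-\alpha)\beta\}.$$
Thus every principal submatrix of $I-\mu B$ of order at most $3s$ has norm at most $\Delta$. By (2), Lemma 2.2 and $\|2I-AA^T\|\le2$,
$$a(T_{k+1})\le\sqrt2\big(\Delta\|x_k-x^*\|+2\mu\sqrt\beta\,\|e'\|\big).$$
Now (4) gives
$$\|x_{k+1}-x^*\|\le\rho\|x_k-x^*\|+\frac{1+\sqrt2\mu(\alpha+\beta)}{\sqrt\alpha}\|e'\|,$$
and the result follows by iteration. □

**Corollary 3.6.** *Let $\Phi$ be any matrix with $\delta_{3s}(\Phi)\le2/5$. Run (1) from $x_0\in\Sigma_s$ with*
$$A=\Phi/\|\Phi\|,\qquad y=(\Phi x+e)/\|\Phi\|,\qquad\mu=\tfrac{10}{17}\|\Phi\|^2.$$
*There are absolute constants $\rho<1$ and $\tau$ such that*
$$\|x_k-x_S\|\le\rho^k\|x_0-x_S\|+\tau\|\Phi x_{\overline S}+e\|.$$

*Proof.* Apply Theorem 3.5 with $L=1$, $\alpha=0.6/\|\Phi\|^2$ and $\beta=1.4/\|\Phi\|^2$. Then $\mu\alpha=6/17$ and $\mu\beta=14/17$, so $\Delta=11/17$ and $\rho^2=484/485.52<1$. The factors $\|\Phi\|$ cancel in the noise term. □

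Normalized Gaussian matrices satisfy this hypothesis with high probability once $m$ exceeds a constant multiple of $s\log(eN/s)$; see [6, Chapter 9].

Without rescaling, the permissible norm has an exact critical value.

**Corollary 3.7.** *Let $s\ge1$ and $L_0=2\sqrt2-1$.*

(a) *If $1\le L<L_0$, there is $\delta>0$, depending only on $L$, such that Theorem 3.5 applies with $\mu=2/(3-L)$ and $\rho<1$ whenever $\|A\|^2\le L$ and $\delta_{3s}\le\delta$.*

(b) *For every $\delta>0$ there are $A$ with $m<N$, $\|A\|^2=L_0$ and $\delta_{3s}<\delta$, and a nonzero $x\in\Sigma_s$, with the following property. For every $\mu>0$, the iterates (1) with $y=Ax$ and $x_0=0$ are all zero.*

*Proof.* (a) Take $\alpha=1-\delta$ and $\beta=1+\delta$. As $\delta\to0$, the rate $\rho$ tends to $\sqrt2(L-1)/(3-L)$, which is less than $1$ for $L<L_0$.

(b) We may assume $\delta<1$. Let $\alpha=1-\delta/2$. Partition the coordinates into sets $J_1,J_2,J_3$ of sizes $s,s,M$, and put $n_j=\mathbf 1_{J_j}/\sqrt{|J_j|}$. Define
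$$q=\cos\tfrac\pi8\,n_1+\sin\tfrac\pi8\,n_2,\qquad w=\sqrt{\alpha/L_0}\;q+\sqrt{1-\alpha/L_0}\;n_3,$$
$$G=L_0ww^T+\alpha(I-qq^T-n_3n_3^T).$$
The eigenvalues of $G$ are $L_0$, $\alpha$ and $0$. Hence $G=A^TA$ for a matrix $A$ with $m=N-1$ and $\|A\|^2=L_0$.

The matrix $G-\alpha I$ is a linear combination of $qn_3^T+n_3q^T$ and $n_3n_3^T$, with coefficients independent of $M$. Every unit vector $z\in\Sigma_{3s}$ satisfies $|\langle z,n_3\rangle|\le\sqrt{3s/M}$. Thus $\delta_{3s}<\delta$ for large $M$.

Take $x=n_1$. Then $Bx=b_1n_1-b_2n_2+b_3n_3$, where $b_3$ is independent of $M$ and
$$b_1=\alpha\big(2-\alpha-(L_0-\alpha)\cos^2\tfrac\pi8\big)>0,\qquad b_2=\alpha(L_0-\alpha)\cos\tfrac\pi8\sin\tfrac\pi8.$$
Since $\cos^2\frac\pi8+\cos\frac\pi8\sin\frac\pi8=(1+\sqrt2)/2$, we find
$$b_2-b_1=\tfrac12(\sqrt2-1)\,\alpha(1-\alpha)>0.$$
For large $M$, the $s$ largest entries of $u_0=\mu Bx$ therefore lie in $J_2$, whatever $\mu$ is. But $(Gx)_{J_2}=0$, so least squares returns $x_1=0=x_0$. □

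**Remark 3.8.** Corollary 3.7(b) shows that the norm assumption in the lemmas of [14] cannot simply be omitted from its main theorem.

When $\|A\|\le1$, Theorem 3.5 can be used with $\alpha=1-\delta_{3s}$ and $\beta=L=1$. For $\delta_{3s}\le0.3$ it gives $\rho\le1.44(|1-\mu|+\mu\delta_{3s})$, which improves the rate in [14] without the prefactor $C$. This adaptation of [5] stops at $\delta_{3s}\approx0.63$ for $\mu=1$, and at $\sqrt3-1\approx0.732$ for the best stepsize. It therefore does not reach the sharp bounds of Theorem 3.1.

For $\|A\|\le1$ the RIC is one-sided, so comparisons with other algorithms are best made through the ratio $\beta/\alpha$. Theorem 3.1 allows ratios below $3$ at order $2s$ and below $1+2\sqrt2\approx3.83$ at order $3s$. The HTP conditions in [13] and [5] correspond to about $2.22$ and $3.73$, although they need no restriction on $\|A\|$.

## 4. Conclusion

For $\|A\|\le1$ and $s\ge3$, the largest bound on $\delta_{3s}$ that guarantees recovery by QNHTP with a constant stepsize is $(8-2\sqrt2)/7$. It is attained for $3/2\le\mu\le17/10$, while the exact bound for $\mu\le4/3$ is $2\mu/(1+2\mu)$. Guarantees based on a small RIC extend to the class $\|A\|^2\le L$ exactly when $L<2\sqrt2-1$, and rescaling gives a guarantee with $m\ll N$.

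We have not determined the exact threshold for $4/3<\mu<3/2$ or for $\mu>17/10$, and we do not claim that the constant $2/5$ in Corollary 3.6 is optimal.
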